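# On Joint Schemes for Convex Optimization and Learning: $m^{5/4+\alpha}\sqrt T$ Regret in Polynomial Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the minimization of a Lipschitz function $f(x;\theta^*)=h_0(x)+h(x)^T\theta^*$ over a convex body in $\mathbb R^n$. The parameter $\theta^*\in\mathbb R^m$ is unknown and is observed only through the objective values of past decisions, corrupted by standard Gaussian noise. Convexity is required at the true parameter alone, and no excitation, identifiability or curvature condition is imposed. For every fixed $\alpha\in(0,1]$, we construct a joint scheme that runs in polynomial time, given first-order oracles for the model and the feasible set, and has regret $\tilde O(m^{5/4+\alpha}\sqrt T)$ over $T$ periods, independently of $n$. This improves on the exponent $3/2$ at which the usual analysis of optimism stops: we show that computing optimistic decisions with polynomially many oracle calls requires inflating the confidence bonus by $m^{1/2-o(1)}$. The improvement comes from using unsuccessful computations to correct the parameter estimate. For convex Nash games with observable costs and an equilibrium solver for known parameters, the same method finds an $\epsilon$-equilibrium with probability at least $3/4$ from $\tilde O(m^{5/2+2\alpha}/\epsilon^2)$ observations.

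## I. INTRODUCTION

Convex programs with known coefficients can be solved efficiently, and so can least-squares problems with given data. In process control, production planning and oligopolistic markets, however, the data are produced by the decisions themselves. Such models often have many decision variables and few unknown coefficients.

Jiang and Shanbhag [1] proposed to treat these problems by *joint schemes*, which alternate a projected gradient step with a least-squares update. Their convergence proofs take the consistency of the estimates as given. Without an excitation condition, consistency can fail when the estimates determine the decisions [2], [3]. Later work on misspecified problems, such as [4], [5], obtains rates when the learning problem does not depend on the decisions.

This paper returns to the coupled problem and asks how small the cumulative loss, or *regret*, of a polynomial-time joint scheme can be. Let $n$ be the number of decision variables, $m$ the number of unknown parameters and $T$ the horizon. Three lines of earlier work bear on this question.

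If computation is ignored, the problem is a linear bandit. Optimistic schemes attain regret $\tilde O(m\sqrt T)$ [6], [7], and this order cannot be improved [8, Ch. 24]. These schemes minimize a nonconvex index, which is intractable in general even for linear objectives [6], [9]. Linear Thompson sampling attains $\tilde O(m^{3/2}\sqrt T)$ [10], [11], but it needs a global minimizer at a perturbed parameter, where the objective may be nonconvex.

If the parametric model is ignored, the problem is one of bandit convex optimization. Regret $\tilde O(n^{3/2}\sqrt T)$ is then attainable [12], [13], and better query bounds have recently appeared [14]. Such methods must suffer regret of order $n^{4/3}\sqrt T$ on some problems [15].

Finally, Dong, Yang and Ma [16] obtain bounds independent of $n$ for more general model classes. They require noiseless observations, Lipschitz Hessians and global optimization of the fitted model, and their regret bounds grow at least as fast as $T^{3/4}$.

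Under the assumptions of Section III, and with Gaussian noise, we prove the following.

1. For every $\alpha\in(0,1]$, there is a joint scheme with regret $\tilde O(m^{5/4+\alpha}\sqrt T)$ and cost $n(mLT)^{O(1/\alpha)}$, where $L$ bounds the problem data (Theorem 6).
2. For convex Nash games with observable costs and a solver for known parameters, $\tilde O(m^{5/2+2\alpha}/\epsilon^2)$ observations give an $\epsilon$-equilibrium with probability at least $3/4$ (Theorem 7).
3. Computing an optimistic decision whose confidence bonus is inflated by a factor $\kappa\ge 1$ can require $\exp(\Omega(m/\kappa^2))$ oracle calls (Theorem 8). The usual regret bound for such decisions is $\tilde O(\kappa m\sqrt T)$, so that route does not give an exponent below $3/2$ in polynomial time.

In our scheme, computation also informs learning. A gradient method on polynomial decision rules either finds a decision worth trying, or builds a test that distinguishes the true parameter from the current estimate. That test turns a fresh batch of observations into a fixed decrease of the squared estimation error, even when ordinary averaging would gain almost nothing.

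Several tools are borrowed: the gauge extension of [17], [12], the determinant doubling of [7], the online gradient inequality of [18], the Hermite expansion of likelihood ratios used in the low-degree method [19], Gaussian noise splitting [20], and reverse hypercontractivity [21]. The example behind Theorem 8 is in the spirit of the hidden-direction constructions in [22], [23].

Section II describes the problems. Section III presents the schemes and their analysis, Section IV gives the lower bound, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|y\|_V^2=y^TVy$. The notation $\tilde O$ hides logarithmic factors and constants that depend on $\alpha$.

## II. SOURCE PROBLEMS AND MOTIVATION

### A. Source problems

*a) Optimization problems with unknown parameters:* Let
$$f(x;\theta)=h_0(x)+\theta^Th(x),\qquad h=(h_1,\dots,h_m)^T,$$
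and consider minimizing $f(\cdot;\theta^*)$ over $K\subset\mathbb R^n$. In [1], the $h_j$ are convex and $\theta^*\ge0$. We also allow nonconvex regression features, such as polynomials, provided that the true objective is convex.

*b) Nash–Cournot games with unknown price functions:* Firm $i$ chooses a quantity $x_i\in[0,1]$ and has cost $c_i(x_i)-x_i\,g(x)^T\theta^*$. The price $g(x)^T\theta^*$ is observed with standard normal noise. Multiplying this observation by $-x_i$ and adding independent $N(0,1-x_i^2)$ noise gives the unknown part of the firm's cost, again with standard normal noise.

### B. A general framework

The horizon $T\ge4$ is known. In period $k$ the scheme selects $x^k\in K$ and observes
$$\ell^k=h(x^k)^T\theta^*+\xi^k,$$
where $\xi^k\sim N(0,1)$ is independent of the past and of $x^k$. Let $x^*$ minimize $f(\cdot;\theta^*)$ on $K$, and put
$$f_*=f(x^*;\theta^*),\qquad \Delta(x)=f(x;\theta^*)-f_*.$$
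The regret is $\mathbb E\sum_{k\le T}\Delta(x^k)$.

An *oracle call* returns the values and (sub)gradients of $h_0,\dots,h_m$ at a point of $K$, or the value and a subgradient of the gauge $\pi_K(q)=\inf\{t>0:q\in tK\}$. It uses no observation. The *cost* of a scheme counts oracle calls, real arithmetic operations, random draws, square roots of $m\times m$ matrices, and least-squares solves over the parameter set $\Theta$.

The symbols $z$ and $\zeta$, with or without indices or primes, denote independent standard normal vectors in $\mathbb R^m$. We use four standard facts.

**(G1)** The normalized Hermite polynomials $\psi_\nu$, $\nu\in\mathbb N^m$, form an orthonormal basis of Gaussian $L^2$, and $\partial_i\psi_\nu=\sqrt{\nu_i}\,\psi_{\nu-e_i}$. The likelihood ratio of $a+z$ with respect to $z$ is
$$\rho_a(z)=e^{a^Tz-\|a\|^2/2}=\sum_\nu a^\nu\psi_\nu(z)/\sqrt{\nu!}.$$
The series and its gradient converge in $L^2$.

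**(G2)** If $\phi$ is locally Lipschitz and $\phi,\nabla\phi$ grow at most polynomially, then $\mathbb E\nabla\phi(z)=\mathbb E[z\phi(z)]$.

**(G3)** For $t\ge0$, $\mathbb P(\|z\|>\sqrt m+t)\le e^{-t^2/2}$. An $m\times m$ standard normal matrix $Z$ satisfies $\mathbb P(\|Z\|_{\rm op}>2\sqrt m+t)\le e^{-t^2/2}$.

**(G4)** Let $\bar\zeta=\frac12\zeta+\frac{\sqrt3}2z$. For measurable $\phi_1,\phi_2:\mathbb R^m\to[0,1]$, Borell's inequality [21] gives
$$\mathbb E[\phi_1(\zeta)\phi_2(\bar\zeta)]\ge(\mathbb E\sqrt{\phi_1})^2(\mathbb E\sqrt{\phi_2})^2\ge(\mathbb E\phi_1)^2(\mathbb E\phi_2)^2 .$$

## III. NOISE-CORRUPTED OBSERVATIONS

**Assumption 1 (A1):** For a known $L\ge1$, the following hold.

1. $K$ is closed and convex, and $L^{-1}\mathbb B\subseteq K\subseteq\mathbb B$.
2. $\theta^*$ lies in a known closed convex set $\Theta\subseteq\mathbb B$.
3. Each $h_j$ is a finite linear combination of functions that are convex or continuously differentiable on an open convex set containing $K$. The oracle returns the same combination, denoted by $\nabla h_j$, of their gradients or Borel subgradient selections.
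4. On $K$, we have $\sum_{j=0}^mh_j^2\le L^2$ and $\sum_{j=0}^m\|\nabla h_j\|^2\le L^2$.

Write $F(x;\theta)=\nabla h_0(x)+\sum_j\theta_j\nabla h_j(x)$.

**Assumption 2 (A2):** For all $x\in K$, we have $\Delta(x)\le1$ and
$$f(x;\theta^*)+F(x;\theta^*)^T(x^*-x)\le f_*.\tag{1}$$

Inequality (1) holds if the $h_j$ are convex and $\theta^*\ge0$. It also holds if they are continuously differentiable and $f(\cdot;\theta^*)$ is convex.

Fix $\alpha\in(0,1]$ and set
$$\tau=\frac1{\lceil6(m+1)^\alpha\rceil},\qquad r=\sqrt8\,\tau,\qquad\sigma=\sqrt{1-r^2},\qquad\lambda=\Big(\frac\tau{400}\Big)^2 .$$
Note that $r\le\frac12(m+1)^{-\alpha}$.

### A. The computational step

This step uses no observations. Its inputs are:

- an estimate $c\in\Theta$ and a symmetric matrix $V$ with $\lambda I\preceq V\preceq(\lambda+TL^2)I$;
- a level $v$ with $|v|\le4L$ and a tolerance $\epsilon\in[1/(4\sqrt T),L]$;
- a number $\delta\in(0,1)$.

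We call the level *attainable* if $f_*\le v-\epsilon$. We call $x\in K$ *promising* if
$$f(x;c)-\kappa\|h(x)\|_{V^{-1}}\le v,\tag{2}$$
where $\kappa$ is specified below. The scaled estimation error is $s=V^{1/2}(\theta^*-c)$, and it satisfies $\|s\|^2\le8TL^2$.

We first extend the model homogeneously to $\mathbb R^{1+n}$. For $w=(p,q)$, let
$$\bar p=\max\{p,\pi_K(q)\},\qquad\mu(w)=\bar p-p,\qquad x(w)=q/\bar p\in K.$$
If $\bar p=0$, then $q=0$ and we set $x(w)=0$. The function $\mu$ is nonnegative, convex, positively homogeneous and $2L$-Lipschitz. With $x=x(w)$, define
$$\Phi_0(w)=\bar p\,(f(x;c)-v)+7L\mu(w),\qquad(\Phi_1(w),\dots,\Phi_m(w))^T=\bar p\,V^{-1/2}h(x).$$

**Lemma 1:** Suppose (A1) and (A2) hold, and let $A=34L^2/\sqrt\lambda$. There are Borel maps $b_0,\dots,b_m:\mathbb R^{1+n}\to\mathbb R^{1+n}$, computable from two oracle calls, such that:

1. $\sum_{j=0}^m\|b_j(w)\|^2\le A^2$ and $b_j(w)^Tw=\Phi_j(w)$;
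2. $\big(b_0(w)+\sum_{i=1}^ms_ib_i(w)\big)^T(1,x^*)\le f_*-v$;
3. for every polynomial map $w:\mathbb R^m\to\mathbb R^{1+n}$, the function $\Phi_j\circ w$ is locally Lipschitz, and $\partial_i(\Phi_j\circ w)=b_j(w)^T\partial_iw$ almost everywhere.

*Proof:* Put $\tilde h_0=h_0-v$ and $\tilde h_j=h_j$ for $j\ge1$. Let $\nabla\mu$ be a Borel subgradient selection. With $x=x(w)$, define
$$a_{j0}=\tilde h_j(x)-\nabla h_j(x)^Tx,\qquad a_j=(a_{j0},\nabla h_j(x)),$$
$$B_j=a_j+\big(a_{j0}+7L\,\mathbf 1_{\{j=0\}}\big)\nabla\mu(w).$$
Set $b_0=B_0+\sum_{j\ge1}c_jB_j$ and $b_i=\sum_{j\ge1}(V^{-1/2})_{ij}B_j$.

We have $(\sum a_{j0}^2)^{1/2}\le6L$, so $(\sum\|B_j\|^2)^{1/2}\le7L+2L\cdot13L\le33L^2$. Hence $\sum\|b_j\|^2\le(2+1/\lambda)(33L^2)^2\le A^2$. Since $\nabla\mu(w)^Tw=\mu(w)$,
$$B_j^Tw=a_j^T(\bar p,q)+7L\mu\,\mathbf 1_{\{j=0\}}=\bar p\,\tilde h_j(x)+7L\mu\,\mathbf 1_{\{j=0\}}.$$
This proves 1).

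The vector in 2) equals $B_0+\sum_j\theta_j^*B_j$. By (1), its $a$-terms contribute at most $f_*-v$. Its coefficient on $\nabla\mu(w)$ is
$$f(x;\theta^*)-v-F(x;\theta^*)^Tx+7L\ge(3-2\sqrt2)L>0,$$
and $\nabla\mu(w)^T(1,x^*)\le\mu(1,x^*)=0$. This proves 2).

For 3), let $\phi$ be convex, let $y(\cdot)$ be locally Lipschitz, and let $u$ be any subgradient of $\phi$ at $y(z)$. The map $z'\mapsto\phi(y(z'))-u^Ty(z')$ is minimized at $z$. The chain rule therefore holds with $u$ wherever $y$ and $\phi\circ y$ are differentiable, which is almost everywhere. It extends by linearity to the $h_j$.

The map $(\bar p,q)\mapsto\bar p\,\tilde h_j(q/\bar p)$ is Lipschitz on $\{\bar p\ge\pi_K(q)\}$, because $K$ is bounded and $\tilde h_j$ is Lipschitz on $K$. Almost everywhere on $\{\bar p>0\}$, the chain rule gives
$$\partial_i(\bar p\,\tilde h_j(x))=a_j^T(\partial_i\bar p,\partial_iq).$$
On $\{\bar p=0\}$ both sides vanish almost everywhere, since a locally Lipschitz function has zero gradient almost everywhere on its zero set. Substituting $\partial_i\bar p=\partial_ip+\nabla\mu(w)^T\partial_iw$ proves 3). ∎

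The parameters of the step are chosen in the following order. Let
$$S=A\sqrt{1+m+8TL^2},\qquad p_0=\frac{\epsilon^2}{9S^2},\qquad J=\lceil8/p_0^2\rceil .$$
Let $D$ be the least positive integer with $Ar^{D/2}\le\epsilon\delta/(6J)$, and put $\Gamma^2=A^2(D+1)(m+1)^D$. Let $M$ be the least positive integer with
$$(2\Gamma+S)M^{-1/2}+2A\sqrt{m+2}\,M^{-1/4}\le\epsilon\delta/(6J).$$
Finally, let $\gamma=1/(\Gamma\sqrt M)$ and $\kappa=\sqrt m+\sqrt{2\log M}$.

Minimality of $D$ and $m+1\le r^{-1/\alpha}$ give $(m+1)^D\le(m+1)(6JA/(\epsilon\delta))^{2/\alpha}$. Consequently,
$$(m+1)^D,\ M\le(mLT/\delta)^{O(1/\alpha)},\qquad\kappa^2=O\big(m+\alpha^{-1}\log(mLT/\delta)\big).\tag{3}$$

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^{1+n}$ of degree at most $D$, with inner product $\langle w,w'\rangle=\mathbb E[w(z)^Tw'(z)]$. Define $G(w,z)\in\mathcal P$ by
$$\langle G(w,z),w'\rangle=b_0(w(z))^Tw'(z)+\sum_{i=1}^mb_i(w(z))^T\partial_iw'(z),\qquad w'\in\mathcal P.$$
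Its Hermite coefficients are $\psi_\nu(z)b_0(w(z))+\sum_i\partial_i\psi_\nu(z)b_i(w(z))$ for $|\nu|\le D$.

**Algorithm 1:**

1. Set $w_1=0$. For $t=1,\dots,M$, draw $z^t$. If $x(w_t(z^t))$ is promising, return it. Otherwise, let $w_{t+1}$ be the projection of $w_t-\gamma G(w_t,z^t)$ onto the unit ball of $\mathcal P$.
2. If no promising point was found, put $\bar b_j(y)=\frac1M\sum_{t\le M}b_j(w_t(y))$ and
$$R(y,z)=\bar b_0(y+\sigma z)+\sum_{i=1}^m\Big(y_i-\frac{r^2}\sigma z_i\Big)\bar b_i(y+\sigma z).$$
3. Return the randomized *test* $Q:\mathbb R^m\to\{0,1\}$ defined by
$$Q_0(y)=\mathbf 1\Big\{\Big\|\frac1M\sum_{l=1}^MR(y,z^l)\Big\|\ge\frac\epsilon3\Big\},\qquad Q(y)=\max_{l\le J}Q_0\Big(y+\frac{\sqrt3}2r\zeta^l\Big).$$
Every evaluation of $Q_0$ or $Q$ uses fresh normal vectors.

By (3), running Algorithm 1 or evaluating $Q$ costs $n(mLT/\delta)^{O(1/\alpha)}$.

Let $\mathcal T$ be the event that a test is returned. On $\mathcal T$, holding $w_1,\dots,w_M$ fixed, define
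$$g_\nu=\mathbb E_z\Big[\psi_\nu\bar b_0+\sum_i\partial_i\psi_\nu\,\bar b_i\Big]\quad(\nu\in\mathbb N^m),\qquad U(a)=\mathbb P\big(Q(a+\tfrac r2\zeta)=1\big).$$
We first show that an unsuccessful search makes the $g_\nu$ of low degree small.

**Lemma 2:** Under (A1) and (A2),
$$\mathbb E\Big[\mathbf 1_{\mathcal T}\Big(\sum_{|\nu|\le D}\|g_\nu\|^2\Big)^{1/2}\Big]\le2\Gamma M^{-1/2}+2A\sqrt{m+2}\,M^{-1/4}.$$

*Proof:* Fix $w\in\mathcal P$ with $\|w\|\le1$. By Cauchy–Schwarz and (G1),
$$\mathbb E\|G(w,z)\|^2\le A^2\sum_{|\nu|\le D}(1+|\nu|)\le\Gamma^2 .$$
Write $\bar G(w)=\mathbb E\,G(w,z)$. Lemma 1 and (G2) give
$$\langle\bar G(w),w\rangle=\mathbb E\Big[\Phi_0(w(z))+\sum_iz_i\Phi_i(w(z))\Big].\tag{4}$$

The integrand in (4) equals $\bar p\,(f(x;c)-v+z^TV^{-1/2}h(x))+7L\mu$. It is nonnegative if $\|z\|\le\kappa$ and $x=x(w(z))$ is not promising. Its absolute value is always at most $A\|w(z)\|(1+\|z\|^2)^{1/2}$.

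Let $\pi(w)$ be the probability that $x(w(z))$ is promising. We have $\mathbb P(\|z\|>\kappa)\le1/M$ and $\mathbb E(1+\|z\|^2)^2\le(m+2)^2$. Hölder's inequality therefore yields
$$\langle\bar G(w),w\rangle\ge-A\sqrt{m+2}\,\big(\pi(w)+1/M\big)^{1/4}.\tag{5}$$

Let $\bar t\le M$ be the last iteration performed, and write $G_t=G(w_t,z^t)$. At most one promising point is drawn, so $\mathbb E\sum_{t\le\bar t}\pi(w_t)\le1$. By (5) and Hölder's inequality,
$$-\mathbb E\sum_{t\le\bar t}\langle G_t,w_t\rangle\le2A\sqrt{m+2}\,M^{3/4}.$$
Nonexpansivity of the projection and telescoping give, for all $\|w'\|\le1$,
$$\sum_{t\le\bar t}\langle G_t,w_t-w'\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_{t\le\bar t}\|G_t\|^2 .$$
Maximizing over $w'$ and taking expectations, we obtain
$$\mathbb E\Big\|\sum_{t\le\bar t}G_t\Big\|\le\Gamma\sqrt M+2A\sqrt{m+2}\,M^{3/4}.$$
The stopped martingale $\sum_{t\le\bar t}(G_t-\bar G(w_t))$ has expected norm at most $\Gamma\sqrt M$. On $\mathcal T$ we have $\bar t=M$, and the Hermite coefficients of $M^{-1}\sum_t\bar G(w_t)$ are the $g_\nu$ with $|\nu|\le D$. The claim follows. ∎

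The next lemma shows that the test is rarely positive near the estimate and often positive near the true parameter. It does not require the two to be close.

**Lemma 3:** Under (A1) and (A2), the following hold.

1. $\mathbb E[\mathbf 1_{\mathcal T}U(0)]\le\delta$.
2. If the level is attainable, every returned test satisfies $U(s)\ge1/2$.

*Proof:* Fix a returned test. The Gaussian vectors $r\zeta+\sigma z$ and $r\zeta-r^2z/\sigma$ are uncorrelated, hence independent. Their covariances are $I$ and $(r^2/\sigma^2)I\preceq I$. Thus, for every $a\in\mathbb R^m$,
$$\mathbb E\,R(a+r\zeta,z)=\mathbb E\Big[\bar b_0(a+z)+\sum_ia_i\bar b_i(a+z)\Big]=\sum_\nu\frac{a^\nu}{\sqrt{\nu!}}\,g_\nu .\tag{6}$$
The last equality uses (G1) and $\partial_i\rho_a=a_i\rho_a$. Moreover, for $a\in\{0,s\}$,
$$\mathbb E\|R(a+r\zeta,z)\|^2\le A^2(1+\|a\|^2+m)\le S^2.\tag{7}$$
Put $X_a=\|M^{-1}\sum_lR(a+r\zeta,z^l)\|$.

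To prove 1), let $\bar R(y)=\mathbb E_zR(y,z)$. The left side of (6) equals $\mathbb E[\bar R(r\zeta)\rho_{a/r}(\zeta)]$. Comparing power series shows that $\zeta\mapsto\bar R(r\zeta)$ has Hermite coefficients $r^{|\nu|}g_\nu$.

If $\hat b_{j,\nu}$ denote the Hermite coefficients of $\bar b_j$, then $g_\nu=\hat b_{0,\nu}+\sum_i\sqrt{\nu_i}\,\hat b_{i,\nu-e_i}$. Cauchy–Schwarz and Parseval's identity give
$$\sum_\nu\frac{\|g_\nu\|^2}{1+|\nu|}\le A^2 .$$
Since $(1+d)r^d\le1$ for every integer $d\ge0$, it follows that $\sum_{|\nu|>D}r^{2|\nu|}\|g_\nu\|^2\le A^2r^D$. Bounding the sampling error by (7), we get
$$\mathbb E X_0\le\Big(\sum_{|\nu|\le D}\|g_\nu\|^2\Big)^{1/2}+Ar^{D/2}+SM^{-1/2}.$$
The union bound and Markov's inequality give $U(0)\le(3J/\epsilon)\,\mathbb EX_0$. Lemma 2 and the choice of $D$ and $M$ now prove 1).

To prove 2), take the inner product of (6) at $a=s$ with $(1,x^*)$. By Lemma 1, it is at most $-\epsilon$. Hence $\mathbb EX_s\ge\epsilon/\sqrt2\ge2\epsilon/3$. On the other hand, (7) gives
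$$\mathbb EX_s\le\epsilon/3+S\,\mathbb P(X_s\ge\epsilon/3)^{1/2}.$$
Therefore $\mathbb P(Q_0(s+r\zeta)=1)\ge p_0$.

Let $\mathcal A$ be the set of $\zeta$ for which
$$\mathbb P\big(Q_0(s+\tfrac r2\zeta+\tfrac{\sqrt3}2rz)=1\mid\zeta\big)<p_0^2/4.$$
Apply (G4) with $\phi_1=\mathbf 1_{\mathcal A}$ and $\phi_2(y)=\mathbb P(Q_0(s+ry)=1)$. This gives $\mathbb P(\mathcal A)^2p_0^2\le\mathbb P(\mathcal A)p_0^2/4$, so $\mathbb P(\mathcal A)\le1/4$. Since $J\ge8/p_0^2$, we conclude that $U(s)\ge\frac34(1-e^{-2})>\frac12$. ∎

### B. Convex optimization problems

The learning part of the scheme maintains an estimate $c\in\Theta$ and a list $\mathcal D$ of decisions $x$ with integer weights $N_x$. Throughout,
$$V=\lambda I+\sum_{x\in\mathcal D}N_xh(x)h(x)^T.$$
Set
$$N_0=\lceil\sqrt m\rceil/\tau^2,\qquad N_d=\lceil m\log_2(1+TL^2/\lambda)\rceil,\qquad N_c=\lceil1000(1+N_d/\sqrt m)\rceil,$$
$$\eta=\frac{\tau^2}{100},\qquad\delta=\frac1{N_d+N_c+1},\qquad\iota=2\log\big(2(N_d+N_c)T^2\big),\qquad\beta=\kappa+N_c\sqrt\iota .$$
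There are two kinds of update.

*Design step at $x$.* Let $N_x=\lceil\|h(x)\|_{V^{-1}}^{-2}\rceil$. Take $N_0N_x$ observations at $x$, with average $\bar\ell$, and replace $c$ by
$$\operatorname*{argmin}_{\theta\in\Theta}\ \|\theta-c\|_V^2+N_x(\bar\ell-\theta^Th(x))^2.\tag{8}$$
Then append $x$ to $\mathcal D$ and update $V$.

*Correction step with test $Q$.* At each $x\in\mathcal D$, take $N_x/\tau^2$ new observations, with average $\bar\ell_x$. Draw $t$ uniformly from $[0,1]$ and form
$$Y=V^{-1/2}\Big[\sum_{x\in\mathcal D}N_xh(x)\big(\bar\ell_x-c^Th(x)\big)+\tau\sqrt\lambda\,\zeta\Big],$$
$$y=tY+\tau\sqrt{1-t^2}\,\zeta',\qquad d=\frac1{m\tau}\sum_{l=1}^mz^l\,Q(y+\tau z^l).$$
Replace $c$ by the projection of $c+\eta V^{-1/2}d$ onto $\Theta$ in the norm $\|\cdot\|_V$.

**Algorithm 2** (search at level $v$ with tolerance $\epsilon$): Start with $\mathcal D$ empty and any $c\in\Theta$. Repeatedly call Algorithm 1 and act on its output as follows.

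1. If it returns $x$ with $\beta\|h(x)\|_{V^{-1}}\le\epsilon$, return $x$.
2. If it returns any other point, perform a design step there.
3. If it returns a test, perform a correction step. After $N_c$ correction steps, return "none".

**Algorithm 3** (joint scheme): Start with $[v_-,v_+]=[-2L,2L]$ and $x^\circ=0$. While $v_+-v_->T^{-1/2}$, do the following.

1. Set $v=(v_-+v_+)/2$ and $\epsilon=(v_+-v_-)/4$. Run Algorithm 2 afresh $\lceil\log_2T\rceil$ times.
2. If some run returns a point, store it as $x^\circ$ and set $v_+=v+\epsilon$. Otherwise set $v_-=v-\epsilon$.

Use $x^\circ$ in all remaining periods. The scheme halts once $T$ observations have been taken, even in the middle of a step.

The analysis follows the potential $\Psi=\|\theta^*-c\|_V^2=\|s\|^2$. We write $\Psi^+$ for its value after a step.

**Lemma 4:** Suppose (A1) and (A2) hold, and condition on the history before a step, including the output of Algorithm 1.

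1. A design step satisfies $\Psi^+\le\Psi+\xi^2/N_0$, where $\xi\sim N(0,1)$.
2. A correction step satisfies $\sqrt{\Psi^+}\le\sqrt\Psi+\eta\|d\|$ and
$$\mathbb E\Psi^+\le\Psi-2\eta\big(U(s)-U(0)-\tfrac1{50}\big).$$

*Proof:* The objective in (8) is a nonnegative quadratic whose Hessian is twice the updated $V$. By optimality over $\Theta$, its value at $\theta^*$ is at least $\Psi^+$. That value is $\Psi+\xi^2/N_0$, which proves 1).

For 2), nonexpansivity gives $\Psi^+\le\|s-\eta d\|^2$, which implies the first claim. The observations are taken after the test is built. Conditionally, therefore,
$$Y\sim N(s',\tau^2I),\qquad s'=s-\lambda V^{-1/2}(\theta^*-c),\qquad\|s-s'\|\le2\sqrt\lambda .$$
Given $t$, we have $y\sim N(ts',\tau^2I)$.

Let $u(a)=\mathbb E\,Q(a+\tau z)$. Then $\nabla u(a)=\tau^{-1}\mathbb E[zQ(a+\tau z)]$, and Bessel's inequality gives $\|\nabla u\|\le1/\tau$. Since $(r/2)^2=2\tau^2$, we have $U(a)=\mathbb E\,u(a+\tau\zeta)$. It follows that
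$$\|\nabla U\|\le\frac1\tau,\qquad\mathbb Ed=\int_0^1\nabla U(ts')\,dt,\qquad\mathbb E\|d\|^2\le\frac1{\tau^2}+\frac1m\cdot\frac m{\tau^2}=\frac2{\tau^2}.\tag{9}$$
In particular, $\mathbb E\,d^Ts'=U(s')-U(0)$. Replacing $s'$ by $s$ on both sides changes the difference by at most $4\sqrt\lambda/\tau=1/100$. Hence
$$\mathbb E\Psi^+\le\Psi-2\eta\big(U(s)-U(0)-\tfrac1{100}\big)+2\eta^2/\tau^2.$$
Since $\eta/\tau^2=1/100$, this is the second claim. ∎

**Lemma 5:** Under (A1) and (A2), each run of Algorithm 2 has the following properties.

1. At most $N_d$ design steps are completed.
2. The expected number of completed correction steps with $U(s)\ge1/2$ is at most $N_c/6$.
3. With probability at least $1-T^{-2}$, we have $\sqrt\Psi\le N_c\sqrt\iota$ throughout.

*Proof:* A design step multiplies $\det V$ by $1+N_x\|h(x)\|_{V^{-1}}^2\ge2$. The weights of completed steps sum to at most $T$, so $V\preceq(\lambda+TL^2)I$. This proves 1) and shows that the inputs to Algorithm 1 are admissible.

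Initially $\Psi\le4\lambda\le\tau^2$. Whether a step can be completed within the horizon is known before it starts. We may therefore sum Lemma 4 over the completed steps. Since $\Psi\ge0$,
$$\mathbb E\sum_{\text{corrections}}\big(U(s)-U(0)-\tfrac1{50}\big)\le\frac{\tau^2+N_d/N_0}{2\eta}\le\frac{N_c}{20}.$$
Algorithm 1 is called at most $1/\delta$ times, so Lemma 3 gives $\mathbb E\sum U(0)\le1$. Thus
$$\mathbb E\sum U(s)\le N_c/20+N_c/50+1\le N_c/12,$$
which proves 2).

For 3), note that $\|d\|\le\|Z\|_{\rm op}/(\tau\sqrt m)$, where $Z$ has columns $z^1,\dots,z^m$. Outside an event of probability $2(N_d+N_c)e^{-\iota/2}=T^{-2}$, every design step has $\xi^2\le\iota$ and, by (G3), every correction step has
$$\eta\|d\|\le\tau(2+\sqrt\iota)/100\le\sqrt\iota/50 .$$
For $a,b,e\ge0$, we have $((\sqrt a+b)^2+e)^{1/2}\le\sqrt{a+e}+b$. Induction with Lemma 4 then yields
$$\sqrt\Psi\le\sqrt{\tau^2+N_d\iota/N_0}+N_c\sqrt\iota/50\le N_c\sqrt\iota .\qquad∎$$

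We can now state the main result.

**Theorem 6:** Suppose (A1) and (A2) hold and the noise is standard Gaussian. For every $\alpha\in(0,1]$, Algorithm 3 has cost $n(mLT)^{O(1/\alpha)}$ and satisfies
$$\mathbb E\sum_{k=1}^T\Delta(x^k)^2\le C_\alpha\,m^{5/2+2\alpha}\log^7(mLT),\tag{10}$$
where $C_\alpha$ depends only on $\alpha$. Consequently,
$$\mathbb E\sum_{k=1}^T\Delta(x^k)\le\sqrt{C_\alpha}\;m^{5/4+\alpha}\sqrt T\,\log^{7/2}(mLT).$$

*Proof:* Write $\Lambda=\log(mLT)$. Each pass shortens $[v_-,v_+]$ by the factor $3/4$, and the intervals are nested. Hence $v$ and $\epsilon$ are always admissible, and there are $O(\Lambda^2)$ runs. The cost bound follows from (3).

If the level is attainable, every correction step has $U(s)\ge1/2$ by Lemma 3. A run that returns "none" completes $N_c$ such steps, so by Lemma 5 this has probability at most $1/6$. All runs of the pass return "none" with probability at most $T^{-2}$.

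Thus, outside an event of probability $O(\Lambda^2/T^2)$, we always have $v_-\le f_*$, and Lemma 5(3) holds in every run. The exceptional event contributes $O(\Lambda^2)$ to (10), because $\Delta\le1$. We work on its complement.

By (2), every promising point satisfies
$$f(x;\theta^*)\le f(x;c)+\sqrt\Psi\,\|h(x)\|_{V^{-1}}\le v+\beta\|h(x)\|_{V^{-1}}.\tag{11}$$
A returned point therefore has value at most $v+\epsilon$, so $f(x^\circ;\theta^*)\le v_+$ at all times. The periods after the loop have $\Delta\le T^{-1/2}$ and contribute at most $1$ to (10).

Every other observation is taken at a point $x$ that was selected for a design step. At the time of selection, $\beta\|h(x)\|_{V^{-1}}>\epsilon$. By (11) and $v-f_*\le2\epsilon$,
$$\Delta(x)\le\min\{1,\,3\beta\|h(x)\|_{V^{-1}}\},\qquad\text{so}\qquad N_x\Delta(x)^2\le1+9\beta^2 .$$
That selection leads to at most $N_x(N_0+N_c/\tau^2)$ observations. Allowing for one interrupted design step, a run contributes at most
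$$(N_d+1)(N_0+N_c/\tau^2)(1+9\beta^2).$$
The three factors are $O(m\Lambda)$, $O(m^{1/2+2\alpha}\Lambda)$ and $O(m\Lambda^3/\alpha)$. Summing over the runs proves (10). The regret bound follows by Cauchy–Schwarz. ∎

In particular, if $f(\cdot;\theta^*)$ is convex, the average of the decisions is $\epsilon$-optimal in mean for a horizon $T=\tilde O(m^{5/2+2\alpha}/\epsilon^2)$. This holds even when $\theta^*$ is not identifiable.

### C. Convex Nash games

Consider $P$ players with strategy sets $K_i$ and costs $f_i(x;\theta)=h_{i,0}(x)+\theta^Th^i(x)$. A profile is an *$\epsilon$-equilibrium* if no player can reduce their cost by more than $\epsilon$ by deviating.

**Assumption 3 (A3):** The following hold.

1. For each $i$ and each $x_{-i}$, the problem of player $i$ satisfies (A1) and (A2), with common $L$ and $\Theta$.
2. For any chosen $(i,x)$, one observation returns $h^i(x)^T\theta^*$ plus independent standard Gaussian noise.
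3. A solver returns an $\epsilon$-equilibrium of the game with any given parameter $\theta\in\Theta$.

Part 2 holds for the Cournot model of Section II-A. Part 3 can be met by the extragradient method when the game's variational inequality is monotone and Lipschitz for each $\theta\in\Theta$.

**Theorem 7:** Suppose (A3) holds, and let $\alpha,\epsilon\in(0,1]$. There is a centralized scheme that, with probability at least $3/4$, returns a $4\epsilon$-equilibrium of the true game. It uses at most
$$C_\alpha\,m^{5/2+2\alpha}\epsilon^{-2}\log^{O(1)}(2mLP/\epsilon)$$
observations. Its cost, counting solver calls, is $n(2mLP/\epsilon)^{O(1/\alpha)}$, where $n$ is the total dimension.

*Proof:* We use the two updates of Section III-B, with pairs $(i,x)$ as design points and $\delta/P$ in place of $\delta$. Start with an empty design. In each round, obtain an $\epsilon$-equilibrium $\bar x$ for the parameter $c$ and proceed as follows.

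- If $\beta\|h^i(\bar x)\|_{V^{-1}}>\epsilon$ for some $i$, perform a design step at $(i,\bar x)$.
- Otherwise, run Algorithm 1 for each player, with $\bar x_{-i}$ fixed and level $v_i=f_i(\bar x;c)-2\epsilon$. If it returns a promising deviation $y_i$, perform a design step at $(i,(y_i,\bar x_{-i}))$.
- If all players return tests, record $\bar x$ and perform a correction step with $Q=\max_iQ_i$.

After $N_c$ correction steps, output the profile recorded at a uniformly chosen one of them.

A promising deviation has $f_i(y_i,\bar x_{-i};c)\ge v_i+\epsilon$, so (2) gives $\kappa\|h^i(y_i,\bar x_{-i})\|_{V^{-1}}\ge\epsilon$. Every design weight is therefore at most $1+\beta^2/\epsilon^2$. The number of observations requested is at most
$$(N_d+1)(N_0+N_c/\tau^2)(1+\beta^2/\epsilon^2).$$
This expression grows polylogarithmically in $T$. We can thus choose $T$ of the stated order so that it exceeds this number, and the scheme is never interrupted.

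The combined test satisfies $U(0)\le\sum_iU_i(0)$ and $U(s)\ge\max_iU_i(s)$, so the proof of Lemma 5 applies unchanged. With probability at least $1-1/6-T^{-2}\ge3/4$, the selected round has $U(s)<1/2$ and $\sqrt\Psi\le\beta$. By Lemma 3, no level $v_i$ in that round is attainable. Hence, for every $i$,
$$f_i(\bar x;\theta^*)\le f_i(\bar x;c)+\epsilon=v_i+3\epsilon<\min_{y_i\in K_i}f_i(y_i,\bar x_{-i};\theta^*)+4\epsilon .\qquad∎$$

## IV. A LOWER BOUND FOR OPTIMISTIC DECISIONS

We now explain why correction steps are used. An optimistic scheme builds a confidence ellipsoid, normalized as $\|\theta-c\|_V\le1$, and then seeks a point satisfying (2) without further observations. Exact optimism corresponds to $\kappa=1$. The analysis of [7] gives regret $\tilde O(\kappa m\sqrt T)$ for general $\kappa$.

**Theorem 8:** Let $m\ge2$, $\kappa\ge1$, $K=\Theta=\mathbb B\subset\mathbb R^m$, $c=0$, $V=I$, $\epsilon=1/(80\kappa)$ and $v=3\epsilon$. There is a family of problems satisfying (A1) and (A2) with $L=\sqrt m$, in each of which the level is attainable, with the following property. For every randomized algorithm that makes at most $N$ oracle calls and takes no observations, there is a member of the family on which it outputs a point satisfying (2) with probability at most
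$$2(N+1)\exp\Big(-\frac m{648\kappa^2}\Big).$$

*Proof:* Let $\phi(y)=\sqrt{1+\|y\|^2}$ and $\varrho=1/(4\kappa)$. For a unit vector $s$, put $\phi_s=\phi+\varrho\,s^T\nabla\phi$.

We first show that $\phi_s$ is convex. Write $e=\nabla\phi=y/\phi$, fix a direction $u$, and let $W=\|u\|^2-(e^Tu)^2$. Then $u^T\nabla^2\phi\,u=W/\phi$, and the derivative of this quantity along $s$ is
$$-\big[2(e^Tu)\,s^T(u-(e^Tu)e)+W\,e^Ts\big]/\phi^2 .$$
Since $\|u-(e^Tu)e\|^2\le W$ and $\|u\|^2\le\phi^2W$, its absolute value is at most $3W/\phi$. As $\varrho\le1/4$, the function $\phi_s$ is convex. It is also $5/4$-Lipschitz.

Define the open set
$$\mathcal Y_s=\{y:|s^Ty|<\phi(y)/(18\kappa)\},$$
and let $\hat\phi_s$ be the supremum of the tangent planes of $\phi_s$ at points of $\mathcal Y_s$. This function is convex and $5/4$-Lipschitz, and it equals $\phi_s$ on $\mathcal Y_s$. With $a=s^Ty$, the tangent plane at $y\in\mathcal Y_s$, evaluated at $-8\kappa s$, is
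$$\frac{1-2(1-a^2/\phi^2)}\phi+\frac{\varrho\,a\|y\|^2}{\phi^3}-\frac{8\kappa a}\phi\le\frac{9\kappa|a|}\phi\le\frac12 .$$
Thus $\hat\phi_s(-8\kappa s)\le1/2$.

Take $\theta^*=s$ and
$$h(x)=\frac{\varrho\,\nabla\phi(8\kappa x)}{20\kappa},\qquad h_0(x)=\frac{\hat\phi_s(8\kappa x)}{20\kappa}-s^Th(x).$$
The true objective is convex and $1/2$-Lipschitz, so (A2) holds. On $K$, both $|h_0|$ and $\|\nabla h_0\|$ are at most $3/5$. Also $\|h\|\le1/80$, and the Jacobian of $h$ has Frobenius norm at most $\sqrt m/10$. Hence (A1) holds. Moreover, $f_*\le1/(40\kappa)=v-\epsilon$.

If $8\kappa x\in\mathcal Y_s$, the oracle's answer agrees with that of a reference model in which $h_0(x)=\phi(8\kappa x)/(20\kappa)$. The reference model does not depend on $s$. No such $x$ satisfies (2), because
$$h_0(x)-\kappa\|h(x)\|>\frac{1-1/4}{20\kappa}=v.$$

Run the algorithm on the reference model, and draw $s$ independently and uniformly from the unit sphere. By the spherical cap bound $\mathbb P(|s_1|\ge t)\le2e^{-mt^2/2}$, each queried or output point $x$ has $8\kappa x\notin\mathcal Y_s$ with probability at most $2e^{-m/(648\kappa^2)}$. If this happens for none of these at most $N+1$ points, the algorithm behaves identically on the true model and fails. Averaging over $s$ completes the proof. ∎

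Polynomially many oracle calls therefore require $\kappa\ge m^{1/2-o(1)}$, and the exponent $1/2$ is sharp. Indeed, suppose that $\|\theta^*-c\|_V\le\tau/4$ and the level is attainable. Lemma 3 and (9) give $U(0)\ge1/4$ for every returned test, so Algorithm 1 finds a promising point with probability at least $1-4\delta$. Relative to this ellipsoid, its bonus is inflated by $\tilde O(m^{1/2+\alpha})$.

## V. CONCLUDING REMARKS

We have shown that a convex program with $m$ unknown linear coefficients can be solved from Gaussian observations of its objective, in polynomial time, with regret $\tilde O(m^{5/4+\alpha}\sqrt T)$. The bound does not depend on the number of decision variables, and convexity is needed only at the true parameter.

The exponent comes from a balance between the two updates. Up to logarithms and powers of $m^\alpha$, replicating the design $\sqrt m$ times leaves a squared estimation error of order $\sqrt m$. A further $\sqrt m$ correction steps would remove that error, whereas averaging alone would need $m$ replications.

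We do not prove that the exponent $5/4$ is optimal. Theorem 8 restricts a method and is not a regret lower bound, so a factor $m^{1/4+\alpha}$ still separates Theorem 6 from the statistical limit $m\sqrt T$. The running time is a polynomial of high degree, and the schemes are not intended for direct implementation. The correction step also relies on Gaussian noise of known variance. Extensions to other noise distributions, and to monotone variational inequalities whose observations are unrelated to the costs, remain open.
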